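\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\cA{{\mathcal A}}

\title{Retransmissions of Bounded Documents Can Destabilize\\ FIFO Networks at Arbitrarily Low Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An upper bound on the size of data units is the usual remedy for the power law delays caused by retransmissions. We show that it does not guarantee the stability of a network, however light the load. Consider first-in first-out (FIFO) links that resend a document from its beginning after each failure, fed by Poisson flows on fixed routes. Take any two bounded size distributions and any two channels whose four mean transmission times do not factor into a document term and a channel term. For every $\rho>0$ we build from them a finite network, with suitably chosen link capacities, in which no route repeats a link, every load is at most $\rho$, and the number of documents tends to infinity almost surely. Arbitrarily rare failures suffice. Hence the load that FIFO can guarantee over all such networks is either one or zero, according to whether the mean times factor. We also give a load-dependent sufficient condition for stability. For Poisson failures of bounded rate and a fixed load, the largest size bound that is safe on all networks with routes of at most $H$ links lies between two negative powers of $H$.
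\end{abstract}

\section{Introduction}

A link that fails during a transmission usually recovers by sending the whole document again. This can turn light-tailed document sizes into power law delays, and even into zero throughput \cite{FSL,JT,AFLRS}. Jelenkovi\'c and Skiani \cite{JS12} studied the case, relevant in practice, where sizes are at most $b$. Assuming proportional hazard functions, they approximated the distribution of the number of retransmissions by a power law times an incomplete Gamma function. Their formula shows how $b$ controls the onset of the exponential tail, and they proposed it as a guide for protocol design. They later found that a processor sharing queue with restarts is unstable even for bounded jobs, and recommended serving one job at a time, as FIFO does \cite{JS14}.

On a single link these two measures are enough: if documents are bounded and are served in FIFO order, the queue is stable at every load below one. We ask whether they are enough in a network, at least when its load is small.

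Retransmissions matter here for a reason unrelated to tails. A document keeps its size along its route. Without failures, its transmission time is its size divided by the link capacity. With failures, the mean time is a nonlinear function of the size, and the function depends on the channel. Thus two links may disagree about how many short documents are worth one long document.

The closest earlier results concern multiclass queueing networks. Bramson \cite{B96} proved that FIFO networks of Kelly type, where all classes at a station have the same mean service time, are stable at every load below one. Without this condition FIFO can be unstable \cite{B94a,Seid}, even at arbitrarily low load \cite{B94b}. The low load examples combine slow and very quick services at each station. Instability at arbitrarily low load is also known when an adversary controls the arrivals \cite{BGL,And}. Neither mechanism is available in our setting. The arrivals are Poisson, and when failures are rare the mean times differ from the failure-free ones by a factor close to one.

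Our main result is that every such disagreement can be exploited, at every load. Let $m(F,G)$ be the mean time to send a document with size distribution $F$ over a unit capacity channel with availability distribution $G$. Theorem~\ref{thm:1} shows that if
\begin{equation}\label{eq:cross}
m(F_1,G_1)\,m(F_2,G_2)\neq m(F_1,G_2)\,m(F_2,G_1),
\end{equation}
then for every $\rho>0$ some network built from these distributions and channels has load at most $\rho$ and is unstable. We choose the routes, the arrival rates and the link capacities, but not the four distributions. For example, \eqref{eq:cross} holds for two different document sizes, a perfect channel, and a channel with Poisson failures of any positive rate.

The proof rests on a device that we call the conveyor. In it, bursts of the two kinds of documents delay one another in turn, and the roles are reversed on the other channel. Each burst can then move a slightly larger one, and the gain compounds over many layers. Two other ingredients are familiar from \cite{RS,B94a,BGL,And}: using one burst to hold back other traffic, and letting two halves of a network excite each other.

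In the opposite direction, Theorem~\ref{thm:2} shows that long routes are needed. Suppose that the mean times factor up to a small relative error $\epsilon$, the load is at most $\rho<1$, and routes have at most $H$ links. Then the network is stable if $\epsilon H\le c\log(e/\rho)$, where $c$ is an absolute constant. The proof perturbs Bramson's entropy argument \cite{B96}.

For design, the two theorems mean that no choice of a size bound and of a utilization target is safe for all networks. The size bound has to decrease with the length of the routes (Corollary~\ref{cor:2}). These are worst case statements. Our unstable networks are very large, and we make no claim about typical topologies.

The model is described in Subsection~\ref{s:model}. Section~\ref{s:main} states the results and reduces Theorem~\ref{thm:1} to a deterministic proposition. Section~\ref{s:ex} gives examples, and Section~\ref{s:proofs} contains the remaining proofs.

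\subsection{Description of the Network}\label{s:model}

Each link is a channel of the kind used in \cite{JS12}. Its availability periods $A,A_1,A_2,\dots$ are i.i.d.\ with distribution $G$ and are measured in units of data. We assume that $\bar G(b)=\Pr[A>b]>0$, and we allow the perfect channel $A=\infty$. A document of size $x\le b$ needs $N=\inf\{n:A_n>x\}$ attempts. On a link of capacity $c_j$ its transmission time is $(A_1+\dots+A_{N-1}+x)/c_j$. Every document sees a new independent sequence of periods on every link; for exponential $A$ this is the same as a Poisson process of failures. By Wald's identity,
\[
m(F,G)=\int\frac{\E[A\wedge x]}{\bar G(x)}\,dF(x)<\infty
\]
for each size distribution $F$ on $(0,b]$.

A \emph{network} has finitely many links and flows. Link $j$ has a channel $G_j$, a capacity $c_j>0$ and an infinite FIFO buffer. Flow $r$ is an independent Poisson process of rate $\lambda_r$, whose documents have i.i.d.\ sizes with distribution $F_r$ on $(0,b]$. They keep their sizes and follow a fixed route, which may be any sequence of distinct links. The \emph{load} of flow $r$ at a link $j$ of its route is $\rho_{r,j}=\lambda_rm(F_r,G_j)/c_j$. The load of the link is $\rho_j=\sum_r\rho_{r,j}$, and the load of the network is $\max_j\rho_j$. Let $Q(t)$ be the number of documents at time $t$ in the network started empty.

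\begin{definition}
A network is \emph{stable} if $Q(t)/t\to0$ a.s. It is \emph{unstable} if $Q(t)\to\infty$ a.s.\ and $\liminf_{t\to\infty}Q(t)/t>0$ with positive probability.
\end{definition}

\section{Main Results}\label{s:main}

When \eqref{eq:cross} holds, we number the channels so that
\[
\kappa=\left(\frac{m(F_1,G_1)\,m(F_2,G_2)}{m(F_1,G_2)\,m(F_2,G_1)}\right)^{1/2}>1 .
\]

\begin{theorem}\label{thm:1}
Let the size distributions $F_1,F_2$ on $(0,b]$ and the channels $G_1,G_2$ satisfy \eqref{eq:cross}. For every $\rho>0$ there is an unstable network of load at most $\rho$ that uses only these size distributions and channels. If $\kappa\le2$, it can be chosen with at most $(2/(\kappa-1))^{C(\rho)}$ links, where $C(\rho)$ depends only on $\rho$.
\end{theorem}

\begin{theorem}\label{thm:2}
There is an absolute constant $c>0$ with the following property. Consider a network of load at most $\rho<1$ whose routes have at most $H$ links. Suppose that there are positive numbers $w_r,d_j$ such that
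\[
w_rd_j\le m(F_r,G_j)\le(1+\epsilon)w_rd_j
\]
whenever flow $r$ uses link $j$. If $\epsilon\le c$ and $\epsilon H\le c\log(e/\rho)$, the network is stable. If, in addition, the sizes take finitely many values, it is positive Harris recurrent.
\end{theorem}

Theorem~\ref{thm:1} is proved in Subsection~\ref{s:ring}, and Theorem~\ref{thm:2} in Section~\ref{s:proofs}.

\begin{corollary}\label{cor:1}
Fix a family of size distributions on $(0,b]$ and a family of channels. Exactly one of the following holds for the networks built from them.
\begin{enumerate}
\item[(i)] The mean times have the form $m(F,G)=w(F)d(G)$, and every network of load less than one is stable.
\item[(ii)] There are unstable networks of arbitrarily small load.
\end{enumerate}
\end{corollary}

\begin{proof}
A positive matrix has product form exactly when all its $2\times2$ minors vanish. Apply Theorem~\ref{thm:2} with $\epsilon=0$, or Theorem~\ref{thm:1}.
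\end{proof}

\begin{corollary}\label{cor:2}
Fix $\mu>0$ and $\rho\in(0,1)$, and let all channels be perfect or have exponential availability periods of rate at most $\mu$. Let $b^*(H)$ be the supremum of those $b$ for which every network with sizes at most $b$, load at most $\rho$ and routes of at most $H$ links is stable. For all large $H$,
\[
\frac{c\log(e/\rho)}{H}\le\mu\, b^*(H)\le20\,H^{-1/C(\rho)} .
\]
\end{corollary}

\begin{proof}
At failure rate $\mu$, a document of size $x$ takes mean time $(e^{\mu x}-1)/\mu$. If $\mu b\le1$, all mean times therefore lie between $x$ and $(1+\mu b)x$, and Theorem~\ref{thm:2} gives the lower bound. For the upper bound, take the sizes $b$ and $b/2$ and the failure rates $\mu$ and $0$. Then $\kappa^2=(1+e^{\mu b/2})/2$, so $\mu b/10\le\kappa-1\le1$. The network of Theorem~\ref{thm:1} has at most $(20/\mu b)^{C(\rho)}$ links.
\end{proof}

\begin{remark}
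The stability assertion in Corollary~\ref{cor:1}(i) is essentially Bramson's theorem \cite{B96}. The corollary shows that the product form is also necessary, even if one only asks for stability at some positive load. The links in Theorem~\ref{thm:1} have different capacities. We do not treat equal capacities, and we do not determine the exact power of $H$ in Corollary~\ref{cor:2}.
\end{remark}

\subsection{Fluid Description}

We use the standard fluid model of a FIFO network \cite{B96,B08}; see also the Appendix. Each flow is generated at a constant rate, and the fluid generated at time $s$ has \emph{label} $s$. At a given point of a route, let $X(t)$ be the label that passes at time $t$. We call $u=X'$ the \emph{rate} and $t-X(t)$ the \emph{lag}. The reciprocal $\sigma=1/u$, viewed as a function of the label, is the \emph{stretch}. A flow is \emph{nominal after} $t$ if its lag is zero from time $t$ on.

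A \emph{stream} is a superposition of flows that have the same size distribution and start along the same route. Its \emph{pieces} may later separate. Up to that point they have the same function $X$.

Consider a link whose flows have loads $\rho_k$. The work that arrives in $(t',t]$ is $V(t',t)=\sum_k\rho_k(X_k(t)-X_k(t'))$. If $W(t)$ is the backlog of work, then the fluid that arrives at time $t$ leaves at time
\begin{equation}\label{eq:psi}
\psi(t)=t+W(t)=\max\Big\{W(0)+V(0,t),\ \max_{0\le t'\le t}\big[t'+V(t',t)\big]\Big\}.
\end{equation}
We need four direct consequences. Statements about derivatives hold almost everywhere.
\begin{enumerate}
\item[(F1)] The link multiplies the stretch by $\psi'$. If $W>0$ then $\psi'=\sum_k\rho_ku_k$, and if $W=0$ then $\psi'=1\ge\sum_k\rho_ku_k$. In particular, a flow of load $y$ leaves at rate at most $1/y$. If it finds the link backlogged while the other flows bring work at rate $\pi$, its stretch changes from $\sigma$ to $\pi\sigma+y$.
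\item[(F2)] If the load is at most $1/2$ and the inputs are nominal after $t$, then the link is empty and its outputs are nominal after $t+2W(t)$.
\item[(F3)] Additional input of total work $\omega$ increases $\psi$ by an amount between $0$ and $\omega$.
\item[(F4)] All rates are bounded. Hence, if a set of links initially holds an amount $\delta$ of fluid, their backlogs at time $t$ are $O(\delta+t)$. The fluid that enters the set by time $t$ leaves it by time $O(\delta+t)$.
\end{enumerate}

\subsection{The Unstable Network}\label{s:ring}

The network consists of two copies of an \emph{amplifier} $\cA$. This is a feedforward network with one external input, a stream $\Sigma$, each piece of which visits at most one link of $\cA$. Among the internal streams of $\cA$ is a stream $\Sigma'$ with the same Poisson rate and size distribution as $\Sigma$. Its last link, the \emph{exit link}, carries nothing else and has load $1/U$. The output of $\cA$ is $\Sigma'$ as it leaves the exit link. A stream is \emph{calm} on an interval if its rate there is at most a constant $u_0$.

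The next proposition says that a burst at the input produces a burst of the same shape, and at least twice as long, at the output. Constants in $O(\delta)$ may depend on the network; $\delta$ is always chosen last.

\begin{proposition}\label{prop:amp}
Under the assumptions of Theorem~\ref{thm:1}, there is an amplifier of load at most $\rho$, with at most half of the stated number of links, whose exit link has unbounded transmission times. There are constants $U>2u_0>2$, $\tau>1$, $\beta=\tau/(U-1)<1/10$ and $C_0$ such that the following holds. Let $\cA$ initially hold an amount at most $\delta\ge0$ of fluid, with $\delta$ small enough, and let the input rate be at most $U$.
\begin{enumerate}
\item[(a)] If the input is calm on $[0,t]$, then $\cA$ is empty on $[O(\delta),t]$. The same is true of $\cA$ with its exit link removed.
\item[(b)] If the input rate is $U$ on $[\delta,t]$, then the output is calm on $[O(\delta),t/\beta-O(\delta)]$, whatever the later input.
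\item[(c)] Let the input have rate $U$ on $[\delta,\beta]$, have rate $1$ on $[\beta,2]$, and be calm afterwards. Then there are $T_1\in[2,C_0]$ and $t_1\in[\tau T_1,\tau T_1+1]$, which do not depend on the input after time $2$, with the following properties. The output is calm on $[O(\delta),t_1]$. The exit link is backlogged on $(t_1,t_1+\beta T_1)$ and then empties. All other links are empty after $t_1+\beta T_1/2$. On $[\beta/3,t_1+\beta T_1/2]$ the content of $\cA$ is at least $1/C_0$.
\item[(d)] Let the input agree with that in (c) up to a time $t^*\in[\beta,t_1]$, and be arbitrary afterwards. On some interval $(t^*,t^*+h)$ with $h>0$, the output is calm if $t^*<t_1$, and the exit link is backlogged if $t^*=t_1$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{s:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take two amplifiers $\cA,\cA'$, and make the output of each the input of the other. No route repeats a link. Fix a small $\delta>0$. We say that $\cA$ \emph{fires} at time $t$ with scale $T$ if
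\begin{enumerate}
\item[(i)] $\cA$ holds at most $\delta T$ documents at time $t$;
\item[(ii)] the exit link of $\cA'$ works without interruption on $[t+\delta T,t+\beta T/2]$;
\item[(iii)] at time $t+\beta T/2$, the backlog of that link is within $\delta T$ of $(1-1/U)\beta T/2$, and the other links of $\cA'$ hold at most $\delta T$ documents.
\end{enumerate}
The same definition applies to $\cA'$, and to the fluid model.

\emph{Step 1: one fluid cycle.} Let $\cA$ fire at time $0$ with scale $1$. Its input rate is $U$ on $[\delta,\beta/2]$, so by (b) its output is calm on $[O(\delta),1/3]$. By (iii) and (a), the links of $\cA'$ other than the exit link are empty on $[\beta/2+O(\delta),1/3]$. The exit link of $\cA'$ therefore stays backlogged until a time $\beta+O(\delta)$, when $\cA'$ becomes empty. Change the time unit by a factor $1+O(\delta)$ so that this time is exactly $\beta$.

The input of $\cA$ is now as in (c) up to $t^*=\inf\{t\ge\beta:\cA'\text{ is not empty}\}$. Let $t_1,T_1$ belong to the input that continues at rate $1$. If $t^*<t_1$, then (d) and (a) keep $\cA'$ empty beyond $t^*$, which is a contradiction. So $\cA'$ is empty at $t_1$.

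By (d), the exit link of $\cA$ is backlogged on a maximal interval $(t_1,t_2)$ with $t_2>t_1$. During this interval $\cA'$ receives rate $U$, so its output is calm by (b). Hence (c) applies up to $t_2$, and $t_2=t_1+\beta T_1$. It follows that $\cA'$ fires at time $t_1$ with scale $T_1$. Moreover, (i) and (iii) now hold with error zero, and the backlog in (ii) is strictly positive.

\emph{Step 2: iteration.} Start the stochastic network with $n$ documents at the exit link of $\cA'$. Suppose that its arrivals and transmission times are \emph{regular}, meaning that they satisfy the uniform law of large numbers stated in the Appendix. Fix a large constant $C_1\ge6\tau$.

We claim that there is $T_0$ with the following property. Suppose that one amplifier fires at time $t$ with scale $T\ge T_0$, where $t\le C_1T$ and $n\le C_1T$. Then the other fires at a time $t'$ with a scale $T'$ such that
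\[
\tfrac32T\le T'\le2C_0T,\qquad t\le t'\le t+2\tau T',
\]
and $Q\ge T/(2C_0)$ on $[t+\beta T/2,t'+\beta T'/2]$. Otherwise, take counterexamples with $T\to\infty$, shift time by $t$, and divide time and content by $T$. A subsequence converges, uniformly on compact sets, to a fluid path that fires at time $0$ with scale $1$. Step 1 then gives the conclusion for all late members of the subsequence, a contradiction.

Since $t'\le C_1T'$, the claim can be applied repeatedly. Thus a single firing of this kind implies $\liminf Q(t)/t>0$.

For the first firing, define $T$ so that the mean initial backlog is $(1-1/U)\beta T$, and let $C_1\ge n/T$. In the fluid limit the input of $\cA$ has rate $U$ on $[0,\beta/2]$. By (b) and (a), the other links of $\cA'$ stay empty during this time. So $\cA$ fires at time $0$ with scale $T$ once $n$ is large.

\emph{Step 3: starting empty.} Fix such an $n$ and then a large $t$. The following event has positive probability. Exactly $n+1$ documents of $\Sigma$ are generated in $[0,1]$. The first needs more than $t$ on the exit link and meets no failure elsewhere. Nothing more is generated until it leaves the exit link.

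This event is independent of the routes and transmission times of the later documents, and of the subsequent arrivals. With conditional probability at least $3/4$, the other $n$ documents are waiting at the exit link when the first leaves it. With conditional probability at least $3/4$, the data from then on are regular. The one extra document does not affect fluid limits. By Step 2, $\liminf Q(t)/t>0$ with positive probability.

The network regenerates whenever it is empty, so it a.s.\ empties only finitely often. From any state with at most $k$ documents, it empties within a fixed time if there are no arrivals and no new attempt fails. The probability of this is bounded below, because $\bar G_j(b)>0$. Hence $\{t:Q(t)\le k\}$ is a.s.\ bounded for every $k$, that is, $Q(t)\to\infty$.
\end{proof}

\section{Examples}\label{s:ex}

\textbf{Example 1.} Let $L$ be a positive random size and, as in \cite{JS12}, let $L_b$ be $L$ conditioned on $L\le b$. If all flows have the distribution of $L_b$, the mean times factor trivially. Every network of load less than one is then stable, whatever its channels. The same holds for arbitrary size distributions if all links have the same channel.

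\textbf{Example 2.} Now let some flows use a smaller bound $b'$, with $\Pr[L\le b']>0$ and $\Pr[b'<L\le b]>0$. Let some links be perfect and the others have Poisson failures of rate $\mu>0$. The ratio of the mean times on the two channels is the size-biased mean of $(e^{\mu x}-1)/(\mu x)$. This function is strictly increasing, so the ratio is larger for $L_b$ than for $L_{b'}$. Theorem~\ref{thm:1} applies, however small $\mu b$ is. Thus lowering the size bound for a part of the traffic takes the guaranteed load from one to zero.

\textbf{Example 3.} The proof of Theorem~\ref{thm:1} uses only the means of the transmission times, their unboundedness on the exit link, and the chance of emptying the network in Step 3. So it also covers independent exponential service times whose means, before division by the capacity, form the matrix $\left(\begin{smallmatrix}1+\epsilon&1\\1&1+\epsilon\end{smallmatrix}\right)$. For all $\epsilon,\rho>0$ we obtain a transient Markovian FIFO network of load at most $\rho$, in which the mean service times at each station differ by a factor of at most $1+\epsilon$.

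\section{Proofs}\label{s:proofs}

We first construct the amplifier and prove Proposition~\ref{prop:amp}. We then prove Theorem~\ref{thm:2}.

\subsection{Construction of the Amplifier}

The amplifier has three parts. The \emph{conveyor} uses the burst of $\Sigma$ to delay a much larger stream $P$ for a short time. The \emph{chain} spends the size of $P$ to hold $\Sigma'$ for a long time. The \emph{gates} thin out the front of $\Sigma'$, so that its output stays calm until the new burst begins. The gain of the conveyor is exponential in its number of layers $M$, while all losses are polynomial in $M$.

\emph{Constants.} Fix $\xi\le\rho/10$, below a small absolute constant. Constants in $O(\xi^2)$ and in bounds involving powers of $M$ are absolute. Put $q=\sqrt\kappa$, $\pi=3\xi$ and $u_0=8/\pi$. Let $M\ge\max\{\kappa,q/(q-1)\}$ be an integer that is large in terms of $\xi$, and set
\begin{gather*}
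\eta=M^{-7},\qquad D=\eta^2,\qquad\tau=\eta^{-4},\qquad K=\left\lceil\frac{\log(3\tau/D)}{\log(1+\xi/2)}\right\rceil,\\
U=\xi^{-3K}\tau^3,\qquad\beta=\frac{\tau}{U-1},\qquad v_*=U^{-7},\qquad g_*=\frac{v_*}{2M^2}.
\end{gather*}
Then $U\le M^{C}$ with $C$ depending only on $\xi$. So we may also require
\begin{equation}\label{eq:gain}
q^{M-1}\ge8U^{15}.
\end{equation}
For $\kappa\le2$, all of this holds with $M=\lceil C'(\kappa-1)^{-2}\rceil$, where $C'$ depends only on $\xi$.

For integers $j$ and $1\le i\le M+1$, define
\begin{gather*}
v_j=\max\{v_*,\ \eta^3(1-\eta)^{(j-1)^+}\},\qquad g_j=\frac{v_j}{2M^2},\\
a_{1,1}=1+D,\qquad a_{1,j+1}=a_{1,j}+g_j,\qquad a_{i,j}=a_{1,j}+(i-1)v_j .
\end{gather*}
Let $J_0$ be the first $j$ with $v_j=v_*$, and let $s_0=a_{M+1,J_0}$. Put $\theta=s_0+(1+\xi/2)D$ and $z=\theta/\tau$. Let $J_1$ and $J_2$ be the first $j$ for which $a_{M+1,j}$ reaches $s_0+D$ and $\theta$, respectively. Then $J_2\le U^8$ and $\sum_{j=1}^{J_2}g_j\le2D$. All the $a_{i,j}$ used below lie in $[1,1+4D]$.

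\emph{Volumes.} A flow with size distribution $F_i$ and Poisson rate $\lambda$ has \emph{volume} $\lambda\sqrt{m(F_i,G_1)m(F_i,G_2)}$. On a link with channel $G_i$, a unit volume of type $F_i$ has exactly $\kappa$ times the load of a unit volume of the other type.

By \eqref{eq:cross}, for some pair $(F_i,G_k)$ a failed attempt of positive duration is possible, and so the transmission time is unbounded. We use this pair wherever the type or the channel is not specified. The streams $\Sigma$ and $\Sigma'$ have volume $1$.

\emph{The conveyor.} For $1\le i\le M$, layer $i$ consists of $p_i=M+2-i$ flows, indexed by the integers modulo $p_i$. Each has volume $n_i=q^{i-M}M^{-5}$. Odd layers have type $F_1$ and even layers have type $F_2$.
\begin{itemize}
\item For $1-p_i\le j\le0$, flow $j$ of layer $i$ starts at its own \emph{ignition link}, at load $v_1-a_{i,j}/\tau$. This link also carries a piece of $\Sigma$ at load $a_{i,j}/\tau$.
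\item For $j=1,\dots,J_2$ in turn, \emph{wave} $j$ consists of links $(0,j),\dots,(M,j)$. Flow $j$ of layer $i$ visits link $(i-1,j)$ at load $v_j/q$, and then link $(i,j)$ at load $v_j$. Link $(0,j)$ also carries a piece of $\Sigma$ at load $a_{1,j}/(\tau+a_{1,j})$.
\item A stream $P$ visits the links $(M,j)$, $J_0<j\le J_1$, at load $\eta/2$. It consists of pieces $B_0,\dots,B_K$, with the volume of $B_k$ proportional to $\xi^{3k}$. Let $R_k$ be the union of $B_{k+1},\dots,B_K$. The part $R_0$ continues through the links $(M,j)$, $J_1<j\le J_2$.
\end{itemize}

\emph{The gates.} The stream $\Sigma'$ starts with three links in series. Each carries a quarter of $\Sigma$ at load $z$, and hence $\Sigma'$ at load $4z$.

\emph{The chain.} Next, $P$ and $\Sigma'$ enter stages $0,\dots,K$. At stage $k<K$ the piece $B_k$ splits into three equal parts, which end their routes at three different links.
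\begin{itemize}
\item The first part has load $\xi$ and shares its link with $B_{k+1}$.
\item The second has load $3\xi/2$ and shares its link with $R_{k+1}$, if this is not void.
\item The third has load $3\xi/2$ and shares its link with $\Sigma'$ and with a \emph{filler}, a one-link flow of load $3\xi/2$.
\end{itemize}
At stage $K$, $\Sigma'$ passes $\ell$ links of the third kind in series, each fed by an equal part of $B_K$. It then reaches the exit link. Here $\ell=\nu-K$, where $\nu$ is the integer such that
\begin{equation}\label{eq:nu}
\frac{\pi}{8U}<\pi^{\nu}\sigma_0\le\frac1{8U},\qquad\sigma_0=z^3U\ge1 .
\end{equation}
Since $1/\tau\le z\le2/\tau$ and $\pi\le1/4$, the definition of $U$ gives
\begin{equation}\label{eq:ell}
\pi^{\nu}\ge U^{-2},\qquad2^{\nu}\le U,\qquad\pi^{\ell}2^K\le\frac1{8U}.
\end{equation}
In particular $1\le\ell\le\log_2U$.

\emph{Feasibility.} Give link $(i,j)$, $1\le i<M$, the channel on which layer $i$ is the costlier type. Choose its capacity so that layer $i$ has load $v_j$. Then layer $i+1$ has load $v_jq/\kappa=v_j/q$, as required. This is where \eqref{eq:cross} is essential: the flow of larger volume has the smaller load.

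On the other links the capacity fixes one load. The volumes of $P$, of the fillers and of the pieces of $\Sigma$ fix the rest. The ignition links use a volume of $\Sigma$ of at most $2M^2\kappa n_M\le1/8$. By \eqref{eq:gain}, the links $(0,j)$ use at most $J_2n_1/v_*\le1/8$. The gates use $3/4$, and the remainder of $\Sigma$ leaves the network without entering a link of $\cA$.

At stage $k$, the loads of $B_{k+1}$ and $R_{k+1}$ are at most $\xi^3$. The volume of $P$ is at least $n_M\eta/(2\kappa v_*)\ge U^7M^{-13}/2$. So every part of every $B_k$ has volume at least $U^5$, and the load of $\Sigma'$ in the chain is at most $U^{-3}$. Every link thus has load at most $4\xi$. The amplifier is feedforward and has at most $U^9$ links, which gives the required bound on its size.

\subsection{Response to a Burst}

In this subsection the initial content is at most $\delta$, and the input has rate $U$ on $[\delta,\beta]$ and rate $1$ after $\beta$. Since $U\beta=\tau+\beta$, a piece of $\Sigma$ of load $y$ has brought work $y(\tau+t)+O(\delta)$ by any time $t\ge\beta$.

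\begin{lemma}\label{lem:conv}
For $j\in\{J_1,J_2\}$, the ignition links and the links of waves $1,\dots,j$ are empty after $a_{M+1,j}+\xi^3D$. Label $s_0$ of $P$ leaves link $(M,j)$ no earlier than $a_{M+1,j}-g_*$. Up to time $s_0$, the lag of $P$ at the output of this link is at most $\beta$.
\end{lemma}

\begin{proof}
The \emph{core} of a layer flow consists of the labels in $[\beta,1]$. We only consider times up to $1+\eta$, so its other labels lie in $[0,\beta]\cup[1,1+\eta]$. We call this fluid, together with the initial content, the \emph{residue}. At a link of wave $j$ the residue has work at most $3\eta v_j$. It has work at most $2\eta v_j$ if only one layer flow uses the link.

Fix a wave $j$, write $v,g,a_i$ for $v_j,g_j,a_{i,j}$, and put $e_i=3i\eta v\le g/20$. Consider label $s$ of flow $j$ of layer $i$. Let $\alpha_i(s)$ be the time it reaches link $(i-1,j)$, let $\hat\alpha_i(s)$ be the time it reaches link $(i,j)$, and let $\bar\alpha_i(s)$ be the time it leaves that link. We prove by induction over the links that, for $s\in[\beta,1]$,
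\begin{gather}
|\alpha_i(s)-(a_i-p_ig+vs)|\le g/10,\label{eq:c1}\\
a_i-e_i\le\hat\alpha_i(s)\le\max\{a_i+vs/q+e_i,\ a_i-p_ig+vs+g/5\},\label{eq:c2}\\
|\bar\alpha_i(s)-(a_i+vs)|\le e_{i+1}.\label{eq:c3}
\end{gather}
In words, the first link delays the front of the core by $p_ig$ and leaves its end in place. The second link restores its length.

\emph{From one wave to the next.} The ignition link with index $j\le0$ releases label $s$ at time $a_{i,j}+v_1s+O(\delta)$, which is \eqref{eq:c3}. Next, $v_j\le v_{j'}\le(1+2M\eta)v_j$ for $j-p_i\le j'\le j$. So \eqref{eq:c3} for index $j-p_i$ gives \eqref{eq:c1} for wave $j$, with error $O(M^2\eta v)=O(M^{-3}g)$.

\emph{Link $(0,j)$.} Let $y=a_1/(\tau+a_1)$, so that $1/U\le y\le2/\tau$. The core arrives at times $t$ with $|t-a_1|\le v$. At such times the piece of $\Sigma$ alone would give
\[
\psi(t)=y(\tau+t)+O(\delta)=a_1+y(t-a_1)+O(\delta).
\]
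This yields the lower bound in \eqref{eq:c2}. For the upper bound use \eqref{eq:psi}. The times $t'\le\beta$ contribute at most $a_1+vs/q+3\eta v$. The later times contribute at most
\begin{equation}\label{eq:self}
\max_{\beta\le s'\le s}\big[\alpha_i(s')+v(s-s')/q\big]+3\eta v\le a_i-p_ig+vs+g/5,
\end{equation}
with $i=1$.

\emph{Link $(i,j)$, $1\le i<M$.} We have $v-v/q\ge v/M\ge p_ig$. So \eqref{eq:c2} gives
\begin{equation}\label{eq:lead}
\hat\alpha_i(s)\le a_i+vs+e_i,\qquad\hat\alpha_i(1)\le a_{i+1}-p_ig+g/5 .
\end{equation}
By \eqref{eq:c1}, $\alpha_{i+1}(\beta)\ge a_{i+1}-(p_i-1)g-g/10$. Thus the whole core of layer $i$ arrives before the core of layer $i+1$. Hence
\[
\hat\alpha_i(\beta)+v(s-\beta)\le\bar\alpha_i(s)\le\max_{\beta\le s'\le s}\big[\hat\alpha_i(s')+v(s-s')\big]+3\eta v,
\]
which proves \eqref{eq:c3}.

The core of layer $i+1$ leaves after $\bar\alpha_i(1)\ge a_{i+1}-e_{i+1}$. For its label $s$, the times $t'\le\hat\alpha_i(1)$ contribute at most $a_{i+1}+vs/q+e_{i+1}$ to \eqref{eq:psi}. The later times are bounded by \eqref{eq:self} with $i+1$ in place of $i$. This proves \eqref{eq:c2} for layer $i+1$.

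\emph{Link $(M,j)$.} For $j\le J_0$ the preceding proof of \eqref{eq:c3} applies. For $j>J_0$ we have $v=v_*$, $g=g_*$ and $a_{M+1}=s_0+(j-J_0)g$. We add two statements about $P$ to the induction; both are clear for $j=J_0+1$.
\begin{itemize}
\item Label $s_0$ arrives no earlier than $a_{M+1}-11g/10$.
\item Every label $s\le s_0-2v$ arrives by time $s+2\beta v(j-J_0-1)$.
\end{itemize}
Since $p_M=2$, label $s_0$ arrives after the core of layer $M$, by \eqref{eq:lead}. Since $2\beta v\le g$, label $s_0-2v$ arrives before that core. So $P$ brings work at most $\eta v$ while the core arrives.

Moreover, $P$ always brings work at rate at most $1$. Indeed, it comes either from its source or from a link where its load was at least as large. Its work in any interval is therefore at most the length of the interval. Consequently, the fluid of $P$ that arrives before the core does not raise the bound obtained from \eqref{eq:psi}, and \eqref{eq:c3} follows as before. For the same reason, a label $s\le s_0-2v$ waits at most $\beta v+O(\delta)\le2\beta v$. Label $s_0$ leaves after $\bar\alpha_M(1)\ge a_{M+1}-g/20$. This completes the induction.

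Up to time $s_0$, the lag of $P$ is at most $2v_*+2\beta v_*(J_2-J_0)\le2v_*+8M^2D\beta\le\beta$.

\emph{Emptying.} Let $j\in\{J_1,J_2\}$ and $t_*=a_{M+1,j}+2\eta D$. We have $a_{M+1,j'+1}-a_{M+1,j'}\ge g_{j'}/2$ for all $j'$. So all cores have left the waves $j'\le j$ by time $t_*$. The ignition links are empty after $a_{M,0}/(1-v_1)+O(\delta)\le t_*$.

On $[t_*,1+\eta]$, each link of wave $j'\le j$ has backlog at most $3\eta v_{j'}$. For the links without $P$, this holds because only the residue and the nominal input of $\Sigma$ remain. For the links with $P$, the argument above gives
\[
\psi(t)\le\max\big\{a_{M+1,j'}+g_*+\tfrac\eta2(t-s_0+2v_*),\ t\big\}+3\eta v_*,
\]
and the maximum equals $t$ when $t\ge t_*$. Apply (F2) to the links in their feedforward order. They are all empty after
\[
t_*+6\eta(M+1)\sum_{j'=1}^{j}v_{j'}\le t_*+24\eta(M+1)M^2D\le a_{M+1,j}+\xi^3D.\qedhere
\]
\end{proof}

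Let $s_2$ and $s_3$ be the labels of $\Sigma'$ that reach the second and the third gate at time $\beta$. Then $\delta<s_3<s_2<\beta$ when $\delta$ is small.

\begin{lemma}\label{lem:gate}
Label $s_3$ leaves the gates no earlier than $\theta$, and the gates are empty after $\theta+56z$. After the gates, the stretch of $\Sigma'$ satisfies
\[
\sigma\ge U^2\sigma_0\ \text{ on }(\delta,s_3),\qquad\sigma\ge U\sigma_0\ \text{ on }(s_3,s_2),\qquad\sigma\le2\sigma_0\ \text{ on }(s_2,1).
\]
\end{lemma}

\begin{proof}
By (F3), a label $s$ that reaches a gate at time $t\ge\beta$ leaves it at a time $\psi(t)$ with
\begin{equation}\label{eq:gate}
\theta+zt-O(\delta)\le\psi(t)\le\max\{\theta+zt,t\}+4zs+O(\delta).
\end{equation}
This gives the first claim. It also bounds the backlog by $9z$ on $[\theta+2z,2]$, and three applications of (F2) give the second claim.

By (F1), a gate multiplies the stretch by at least $zU$ on $[\delta,\beta]$, and by at least $z$ afterwards. This gives the two lower bounds. The labels above $\beta$ meet only nominal traffic, so their stretch stays at most $1$.

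A label in $(s_2,\beta)$ leaves the first gate with stretch $zU+4z$. By \eqref{eq:gate}, it reaches the other two gates between times $\beta$ and $\theta(1+z)+9z\beta$. Both are backlogged from $\beta$ until $\theta/(1-z)-O(\delta)$, which is later because $9\beta<z$. By (F1), its final stretch is $z^3U+4z(z^2+z+1)\le2\sigma_0$.
\end{proof}

In the next lemma and its proof, time is measured from $s_0$. The \emph{mark} of a piece of $P$ is the fluid generated at that instant. The mark of $\Sigma'$ is its label $s_3$.

\begin{lemma}\label{lem:chain}
There are times $f_0=(1+2\xi^3)D$ and $f_{k+1}=(1+\xi+O(\xi^2))f_k$ such that the following holds at the entrance of each stage $k\le K$.
\begin{enumerate}
\item[(i)] The mark of $B_k$ arrives no earlier than $(1-2\xi^2)f_k$, and $B_k$ is nominal after $f_k$.
\item[(ii)] The marks of $R_k$ and $\Sigma'$ arrive no earlier than $f_k$. After $(1+3\xi/4)f_k$ these streams are nominal and all earlier stages are empty.
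\end{enumerate}
In particular, $3\tau\le f_K\le2^K$.
\end{lemma}

\begin{proof}
The case $k=0$ follows from Lemmas~\ref{lem:conv} and~\ref{lem:gate}.

If the inputs of a link have lags at most $d$ up to time $0$, then up to that time its backlog is at most $d+O(\delta)$ and its output lags are at most $2d+O(\delta)$. So up to time $0$ all pieces of $P$ have lags at most $2^K\beta+O(\delta)\le\xi^2D/2$.

Assume (i) and (ii) at stage $k$, and write $f=f_k$. Consider a link of this stage, where a part of $B_k$ has load $\zeta\in\{\xi,3\xi/2\}$. Let $\pi'\le3\xi$ be this load plus that of the filler, if there is one. Call the remaining stream the \emph{passenger}. We compare the link with a reduced one. If the passenger is $\Sigma'$, we delete it. Otherwise we delete the part of it that arrives after time $0$.

The reduced link has backlog at most $\xi^2D$ at time $0$. By (i), work at least $\zeta f$ arrives in $[(1-2\xi^2)f,f]$. So its backlog at time $f$ lies between $\zeta f-2\xi^2f$ and $\zeta f+2\xi^2D$. It then drains at rate $1-\pi'$ and empties at a time
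\[
E=(1+\zeta+O(\xi^2))f .
\]
Let $\omega$ bound the work deleted up to time $3f/2$. We may take $\omega=2\xi^3f$, and for $\Sigma'$ even $\omega=(2+2f)U^{-3}$. By (F3), the actual link satisfies
\begin{equation}\label{eq:relay}
\begin{gathered}
E-\pi'(E-t)\le\psi(t)\le E-\pi'(E-t)+\omega\qquad(f\le t\le E),\\
W(t)\le\omega\qquad(E\le t\le3f/2).
\end{gathered}
\end{equation}

Let $k<K$. By (ii), the mark of the passenger leaves no earlier than $E-\pi'(E-f)$. The passenger is nominal after $E$, so the link is empty after $E+2\omega$.

On the link with $\zeta=\xi$, define $f_{k+1}=E+4\xi^3f$. The mark of $B_{k+1}$ leaves no earlier than $f_{k+1}-(\xi^2+O(\xi^3))f$, which gives (i). On the other two links, both of the above times equal $(1+3\xi/2+O(\xi^2))f$. They lie between $f_{k+1}$ and $(1+3\xi/4)f_{k+1}$, which gives (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:amp}}

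(a) When the input is calm and the other flows are nominal, work reaches every link at rate at most $1/2$, because $u_0/\tau$ is small. Apply (F4) to the links in their feedforward order.

(b) A label $s\ge\delta$ of $\Sigma'$ that reaches the third gate by time $t$ meets the input rate $U$ at all three gates. It leaves them with stretch at least $(zU)^3=U^2\sigma_0$. Because of the filler, each of the next $\nu$ links multiplies the stretch by at least $\pi/2$, whatever the other traffic does. By \eqref{eq:nu} and \eqref{eq:ell}, the label reaches the exit link with stretch at least
\begin{equation}\label{eq:deep}
U^2\sigma_0\pi^{\nu}2^{-\nu}\ge\pi/8=1/u_0 .
\end{equation}
The earlier fluid has left by time $O(\delta)$, and the exit link then empties since $u_0<U/2$. The later labels do not leave the third gate before $zU(t-\delta)\ge(t-\delta)/\beta$.

(c) First let the input have rate $1$ at all times after $\beta$. By Lemmas~\ref{lem:conv} and~\ref{lem:gate}, the links that carry $\Sigma$ are empty after time $2$. Any calm input keeps them empty, so this case covers the general one.

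We begin with the $\ell$ links of stage $K$, measuring time from $s_0$ in this paragraph. They satisfy \eqref{eq:relay} with $\pi'=\pi$ and $\omega=3f_KU^{-3}$. Their reduced links have identical inputs, so they have the same $E$ up to $O(\delta)$. By Lemma~\ref{lem:chain}(ii), each label in $[s_3,1]$ enters this stage between $f_K$ and $E-\xi f_K/2$. Iterating \eqref{eq:relay}, it leaves the $l$th link at a time $t$ with
\[
\tfrac12\pi^l\xi f_K-2\omega-O(\delta)\le E-t\le\pi^lf_K+O(\delta).
\]
The left side is positive, since $\pi^l\ge U^{-2}$. So these labels find all $\ell$ links backlogged. By (F2), the links are empty after $E+2\ell\omega+O(\delta)$.

Return to absolute time, and let $t_1$ be the time when label $s_2$ reaches the exit link. By the last two bounds and \eqref{eq:ell}, all links except the exit link are empty after $t_1+1/(4U)$.

By Lemma~\ref{lem:chain}(ii) and \eqref{eq:relay}, the labels in $[s_3,1]$ also find the links of the earlier stages backlogged. At all $\nu$ links they meet nominal traffic of load $\pi$. By (F1), a stretch $\sigma$ becomes a number between $\pi^{\nu}\sigma$ and $\pi^{\nu}\sigma+2U^{-3}$. Combine this with Lemma~\ref{lem:gate}, \eqref{eq:nu} and \eqref{eq:deep}. The rate at the entrance of the exit link is
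\begin{equation}\label{eq:jump}
\text{at most }u_0\text{ for labels in }(\delta,s_2),\qquad\text{at least }2U\text{ for labels in }(s_2,1).
\end{equation}

So the output is calm on $[O(\delta),t_1]$. From $t_1$ on, the exit link is backlogged for a time at least $(1-s_2)/U>1/(4U)$, and by then its input is nominal. It therefore has a single busy period, which ends when $s_2+U(t-t_1)=t$. This happens at $t_1+\beta T_1$, where $T_1=(t_1-s_2)/\tau$. Since $s_0+f_K\le t_1\le s_0+2f_K$, we have $2\le T_1\le C_0$ for a suitable $C_0$. Also $1/(4U)\le\beta T_1/2$.

It remains to bound the content from below. On $[\beta/3,1/4]$ the first gate has backlog at least $1/12-O(\delta)$. On $[1/4,t_1]$ the labels in $(\beta,1/4)$ of $\Sigma'$ are in $\cA$. On $[t_1,t_1+\beta T_1/2]$ the same holds for the labels in $(3t_1/4,t_1)$.

(d) Suppose that the last link of stage $K$ is backlogged at $t^*$. Then its output on a short interval after $t^*$ is already determined, and is the same as in (c). This case includes $t^*=t_1$, and the claim follows from \eqref{eq:jump}.

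Otherwise, the label that passes this link at $t^*$ is smaller than $s_3$, because the labels in $[s_3,s_2]$ find it backlogged. Rates are bounded, so only labels below $s_3$ pass for a short while. They reached all the gates before time $\beta$, and \eqref{eq:deep} holds for them whatever the later input. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

Consider a fluid path with initial content at most $1$. Below, $C$ denotes absolute constants, and $O(1)$ denotes quantities bounded in terms of the network alone. By (F4), the initial fluid has left by a time $t_0=O(1)$.

Put $\omega_j=c_j/d_j$ and $a_r=\lambda_rw_r$. If $j$ is the $h$th link of route $r$, let $a_{r,h}=\omega_j\rho_{r,j}$. Then $a_r\le a_{r,h}\le(1+\epsilon)a_r$. Let $u_{r,h}$ be the rate of flow $r$ after $h$ links, so that $u_{r,0}=1$. Write $S_j=\psi_j'$ and $\Phi(u)=u\log u-u+1\ge0$. We use the following variant of the entropy in \cite{B96}:
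\[
\mathcal H(t)=\sum_j\omega_j\Big[(1-\rho_j)W_j(t)+\sum_r\rho_{r,j}\int_t^{\psi_j(t)}\Phi\big(u_{r,j}^{\rm out}(t')\big)\,dt'\Big]\ge0,
\]
where $u_{r,j}^{\rm out}$ is the rate of flow $r$ at the output of link $j$.

At a link with input rates $u_r$, (F1) gives
\[
\sum_r\rho_{r,j}\,S_j\,\Phi(u_r/S_j)=\sum_r\rho_{r,j}\Phi(u_r)-\Phi(S_j)-(1-\rho_j)(S_j-1).
\]
Also $W_j'=S_j-1$. Hence, for $t\ge t_0$,
\begin{equation}\label{eq:H}
\mathcal H'(t)\le\sum_{r,h}(a_{r,h+1}-a_{r,h})\Phi(u_{r,h}(t))-\sum_j\omega_j\Phi(S_j(t)).
\end{equation}
Here we set $a_{r,h+1}=a_r$ when $h$ is the last link; the value $0$ would give equality. Let $\mathcal D(t)=\sum_j\omega_j\int_{t_0}^t\Phi(S_j)$.

Integrate \eqref{eq:H} over $[t_0,t]$, and write the first sum in terms of labels. We have $\Phi(u)\,dt=\gamma(\sigma)\,ds$, where $\gamma(\sigma)=\sigma-1-\log\sigma$. The labels $s\le t_0$ contribute $O(1)$, by (F4).

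Take a label $s>t_0$ of flow $r$ that has passed $n$ links by time $t$. Let $\gamma_h$ be the value of $\gamma$ at its stretch after $h$ links, so that $\gamma_0=0$. Put
\[
\Gamma_r(s)=\sum_{h\le n}(\gamma_h-\gamma_{h-1})^+\ge\max_{h\le n}\gamma_h .
\]
Summation by parts gives
\[
\sum_{h\le n}(a_{r,h+1}-a_{r,h})\gamma_h\le\epsilon a_r\Big[\gamma_n+\sum_{h\le n}(\gamma_{h-1}-\gamma_h)^+\Big]=\epsilon a_r\Gamma_r(s).
\]
Therefore
\begin{equation}\label{eq:D}
\mathcal D(t)\le O(1)+\epsilon\sum_ra_r\int_{t_0}^t\Gamma_r(s)\,ds .
\end{equation}

Call a passage through a link \emph{small} if $|\log S_j|\le1$ at the arrival time, and \emph{large} otherwise. We have $|\gamma_h-\gamma_{h-1}|\le2\sqrt{\Gamma_r}\,|\sqrt{\gamma_h}-\sqrt{\gamma_{h-1}}|$. With the Cauchy--Schwarz inequality, this gives
\[
\Gamma_r\le2\sum_{\rm large}|\gamma_h-\gamma_{h-1}|+4H\sum_{\rm small}\big(\sqrt{\gamma_h}-\sqrt{\gamma_{h-1}}\big)^2 .
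\]
We sum these terms link by link. We use $a_r\le\omega_j\rho_{r,j}$ and $ds=u_r\,dt'$, where $t'$ is the arrival time at the link and $u_r$ the input rate.

In a large passage, $|\gamma_h-\gamma_{h-1}|\le|S_j-1|/u_r+|\log S_j|$. The sum with weights $\rho_{r,j}u_r$ is at most
\[
|S_j-1|+S_j|\log S_j|\le C\,\Phi(S_j).
\]
For small passages, note that
\[
\Big(\frac{d\sqrt\gamma}{d\log\sigma}\Big)^2=\frac{(\sigma-1)^2}{4\gamma(\sigma)}\le C\Big[\sigma+\frac1{\log(e+1/\sigma)}\Big].
\]
The right side changes by a bounded factor when $\sigma$ changes by a factor of at most $e$. So the weighted sum is at most
\[
C\log^2S_j\sum_r\rho_{r,j}\Big[1+\frac{u_r}{\log(e+u_r)}\Big]\le C\,\Phi(S_j)\Big[\rho+\sqrt\rho+\frac{e}{\log(e+\rho^{-1/2})}\Big]\le\frac{C\,\Phi(S_j)}{\log(e/\rho)} .
\]
In the middle step we separated the flows with $u_r\le\rho^{-1/2}$, and used $\sum_r\rho_{r,j}u_r\le S_j\le e$. Altogether,
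\begin{equation}\label{eq:G}
\sum_ra_r\int_{t_0}^t\Gamma_r(s)\,ds\le C\Big(1+\frac{H}{\log(e/\rho)}\Big)\mathcal D(t).
\end{equation}

If $c$ is small, \eqref{eq:D} and \eqref{eq:G} give $\mathcal D(t)=O(1)$ uniformly in $t$. Then \eqref{eq:G} shows that $\int_{t_0}^\infty\Phi(u_{r,h})=O(1)$ for all $r$ and $h$. While a link is backlogged, one of its output rates is at least $1/\rho$, and $\Phi(1/\rho)>0$. So the total time during which the network is not empty is $O(1)$. By scaling, this time is zero for a path that starts empty. Thus every fluid path with initial content at most $1$ empties by a fixed time and stays empty.

Since all fluid limits from the empty state vanish, $Q(t)/t\to0$ a.s. If the sizes take finitely many values, treat each size of each flow as a separate flow. This is a standard multiclass FIFO network with Poisson arrivals and independent service times of finite mean. The fluid generated after time $0$ keeps its proportions of sizes, so the argument above applies to it. For such networks, emptying of all fluid paths of initial content $1$ by a fixed time implies positive Harris recurrence; see \cite{Dai} and \cite[Chapter~4]{B08}. \qed

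\appendix
\section{A note on fluid limits}

The transmission times of a document on different links are dependent, through its size. This does not affect the derivation of the fluid model, which we recall.

Number the documents of each stream in order of generation, counting first those present initially. A flow that is not part of a larger stream is a stream by itself. Consider the sum of the first $k$ interarrival times. For each flow of the stream, consider also the number of the first $k$ documents that belong to it, and their total transmission time on each link of its route.

These are finitely many sums of i.i.d.\ variables with finite means. By the strong law of large numbers and Egorov's theorem, there is a function $\Delta(k)=o(k)$ such that, with probability at least $3/4$, all of them are within $\Delta(k)$ of their means for every $k$. This is the regularity used in the proof of Theorem~\ref{thm:1}. The function $\Delta$ does not depend on the number of initial documents.

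Take a sequence of regular realizations, observed up to times $O(T)$, with $O(T)$ initial documents and $T\to\infty$. FIFO preserves the order of a stream along its common route. So the documents that pass a given point during a time interval form a block of consecutive documents. The number of them in each flow, and their work, are within $o(T)$ of the mean values for a block of that length.

Since a link does at most one unit of work per unit time, the scaled counting functions are asymptotically Lipschitz. A subsequence therefore converges uniformly on compact sets. The actual backlog satisfies \eqref{eq:psi} with the actual arriving work. The documents that have left a link by time $t+W(t)$ are those that arrived by time $t$. Both relations pass to the limit, and they define the fluid model. The same argument applies to almost every fixed realization, as used in the proof of Theorem~\ref{thm:2}.

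\end{document}
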